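# Learning Regular Path Patterns for Semi-structured Data from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the exact learning of *regular path patterns*, also known as conjunctive regular path queries, from equivalence and membership queries. A pattern is a graph in which each maximal unbranched path is one edge, labeled with an arbitrary regular language given by a DFA. Matching is one-to-one, as in the into-matching semantics for tree patterns.

We show that unordered tree patterns of this kind are polynomial time learnable on tree data over every finite alphabet. On graph data, the same holds for all patterns whose undirected cycles pass through distinguished nodes, and arbitrary patterns with $m$ edges are learnable in $m!$ times polynomial time. The time bounds on graphs assume that a negative counterexample comes with a match of the learner's own hypothesis.

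Two lower bounds complement the algorithms. A deterministic learner whose hypotheses are patterns needs $2^{\Omega(m)}$ queries, already for patterns of bounded treewidth. If matching need not be one-to-one, then under standard cryptographic assumptions, tree patterns with three edges are not polynomial time learnable with any polynomial time evaluable hypotheses.

**Keywords:** exact learning, regular path queries, tree patterns, graph patterns, finite automata, into-matching

## 1 Introduction

Semi-structured data are modeled as labeled trees and graphs. Their query languages, such as Lorel [1] and UnQL [10], select data by patterns whose edges carry regular path expressions. Arimura, Sakamoto, and Arikawa [7] studied the query learning of a simplified form of these patterns. In their model, patterns are ordered trees, the only path expression besides a constant is a wildcard called a gap, and the alphabet is infinite. This leaves open whether patterns with general path expressions can be learned.

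In this paper, we consider the class RPP of *regular path patterns*. A pattern is an unordered tree or graph over a finite alphabet, and each of its edges, called an *atom*, carries a regular language given by a DFA. Each maximal unbranched path is a single atom. We keep the one-to-one matching of [2, 7]. On graphs, this is essentially the query-injective semantics of Figueira and Romero [16]. The learner is told whether the target matches, but never where.

Angluin [3] showed that one regular language is learnable from equivalence queries (EQ) and membership queries (MQ). Angluin and Kharitonov [6] showed that unions of DFAs are not, under cryptographic assumptions. Amoth, Cull, and Tadepalli [2] studied unordered tree patterns without path expressions. Morishima *et al.* [19] applied Angluin's algorithm to XML queries in a system where the user marks the relevant nodes. Staworko and Wieczorek [22] and Bonifati *et al.* [9] learned restricted twig queries and single path queries, respectively, from annotated examples. Conjunctive queries, whose atoms are single edges, are learnable from EQ and MQ [13, 14]. Ten Cate and Dalmau [12] showed that MQ suffices for *c-acyclic* ones, in which every cycle passes through a distinguished node. We know of no earlier polynomial time learner for patterns with many arbitrary path expressions and hidden matches.

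We prove the following results.

- Tree patterns on tree data, and c-acyclic patterns on graph data, are polynomial time learnable from EQ and MQ (Theorem 8 and Corollary 9).
- All patterns with $m$ atoms are learnable in $m!$ times polynomial time (Theorem 11).
- Deterministic learners whose hypotheses are patterns need $2^{\Omega(m)}$ queries, even at bounded treewidth (Theorem 14). This needs no complexity assumption.
- Without one-to-one matching, three atoms are cryptographically hard to learn with polynomial time evaluable hypotheses. So are two atoms, if an unbranched path may be split between them (Proposition 3).

On graph data, the time bounds assume that a negative counterexample is returned with a match of the hypothesis. The query bounds, and the result for tree data, do not need this assumption.

The main difficulty is that atoms may exchange places in a match. Changing one path of an example therefore tests a union of several unknown languages. We show that one-to-one matching lets the learner *count* the languages that miss a given set of words. These counts suffice to simulate a separate membership oracle for each language.

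Section 2 gives definitions and the cryptographic lower bound. Section 3 presents the algorithm for c-acyclic patterns. Section 4 gives upper and lower bounds for arbitrary patterns, and Section 5 concludes.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet known to the learner. We write $\#A$ for the cardinality of a set $A$. All DFAs are complete.

**2.1 Regular path patterns.** A *data graph* is a finite directed multigraph with edge labels in $\Sigma$ and a list of $r\ge1$ distinct nodes, the *anchors*. The anchors stand for the root and for the nodes to be extracted. A *data tree* has one anchor and is a tree directed away from it.

A *shape* $S$ is an unlabeled finite directed multigraph with $r$ anchors, in which every node is reachable from an anchor. Its edges are the *atoms*. We write $E$ for the set of atoms and assume $m=\#E\ge1$. A node other than an anchor is

- a *leaf* if it has indegree 1 and outdegree 0,
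- a *chain node* if both degrees are 1, and
- a *branching node* otherwise, that is, if one of its degrees is at least 2.

We require that shapes have no chain nodes. Anchors and branching nodes are called *junctions*. Thus every atom starts at a junction.

A *regular path pattern* (pattern, for short) is a shape with a language $L_e\subseteq\Sigma^+$, given by a DFA, for each atom $e$. Its *size* $n$ is the total number of states. A pattern is *c-acyclic* [12] if every undirected cycle of its shape contains an anchor. Loops and pairs of atoms with the same two ends count as cycles. Tree patterns are c-acyclic, and so are all patterns in which every node is an anchor.

An automorphism of $S$ permutes the nodes and the atoms, preserves heads and tails, and fixes each anchor. We write $Aut(S)$ for the resulting group of permutations of $E$. A *labeling* is a map $a:E\to\Sigma^+$. The data graph $S[a]$ is obtained by replacing each atom $e$ with a new path that spells $a(e)$.

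**2.2 Matching semantics.**

**Definition 1** A *homomorphic match* of a pattern $p$ in a data graph $G$ consists of a map $\phi$ from the nodes of $p$ to those of $G$ and a directed walk for each atom. The map sends the $i$-th anchor to the $i$-th anchor. The walk for an atom $e$ from $x$ to $y$ goes from $\phi(x)$ to $\phi(y)$ and spells a word of $L_e$. It is an *into-match* if, in addition,

1. $\phi$ is one-to-one,
2. the interior nodes of the walks are all distinct and lie outside the range of $\phi$, and
3. no edge is used twice.

A *match* means an into-match unless stated otherwise. The set of data graphs that $p$ matches is denoted by $L(p)$. Thus $G\in L(p)$ if and only if $G$ contains a copy of some $S[a]$ with $a(e)\in L_e$ for all $e$. In particular, $L(p)$ is closed under adding nodes and edges. We also allow a pattern $\bot$ with $L(\bot)=\emptyset$.

If $e$ ends in a leaf, replacing $L_e$ by $L_e\Sigma^*$ does not change $L(p)$ and needs no more states. We assume that the target has been normalized in this way.

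Let $J$ be the set of junctions of $S$. A *thread graph* consists of $J$ and a set of nonempty paths with private interior nodes, its *threads*. Each thread starts in $J$ and ends either in $J$ or in a private node. For example, $S[a]$ is a thread graph.

**Lemma 1** *Let $p$ be a normalized pattern with shape $S$.*

1. *Every match of $p$ in a thread graph permutes $J$ and sends distinct atoms into distinct threads. An atom that ends in a junction uses its whole thread. For every atom $e$, the word of its thread belongs to $L_e$.*
2. *$S[a]\in L(p)$ if and only if some $g\in Aut(S)$ satisfies $a(g(e))\in L_e$ for all $e$.*

*Proof:* (1) A branching node is mapped to a node of indegree or outdegree at least 2. Hence $\phi(J)\subseteq J$, and $\phi$ permutes $J$. It follows that no walk has an interior node in $J$. Each walk is therefore a nonempty initial part of one thread, and it is the whole thread if it ends in $J$. Distinct walks have distinct first edges. The last claim follows from normalization.

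(2) The "if" part is clear. Given a match, let $g(e)$ be the atom whose thread is used by $e$. By (1), $g$ is a permutation of $E$. It maps the atoms that end in junctions among themselves, in agreement with $\phi$. Hence it also maps the atoms that end in leaves among themselves, and $g\in Aut(S)$. ■

**2.3 Learning model.** We use Angluin's exact learning model [4], with target $p_*$. The query $MQ(G)$ tells whether $G\in L(p_*)$. The query $EQ(h)$, for a pattern $h$, returns *yes* if $L(h)=L(p_*)$. Otherwise it returns a *positive* counterexample in $L(p_*)\setminus L(h)$ or a *negative* one in $L(h)\setminus L(p_*)$. At every stage, the time used by a polynomial time learner is polynomial in $n$, $\#\Sigma$, and the size $\ell$ of the largest counterexample so far. In learning *on tree data*, all examples are data trees.

Finding a match in a graph is NP-hard even for one atom [18]. We say that EQ is *witnessed* if each negative counterexample to $h$ comes with a match of $h$. This models a user who points at a wrong match returned by the hypothesis. No match of the target is supplied. A learner can find such a witness by exhaustive search, so the assumption affects time only.

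We use Angluin's algorithm $L^*$ [3]. When learning a language that has an $s$-state DFA, it conjectures DFAs and receives at most $s-1$ counterexamples. At every stage, its time is polynomial in $s$, $\#\Sigma$, and the length of the longest counterexample so far.

The next lemma is the pruning step of [2, 7].

**Lemma 2** *Given $G\in L(p_*)$, a procedure Prune finds a subgraph isomorphic to $S[a]$, where $S$ is the shape of $p_*$ and $a(e)\in L_e$ for all $e$. It uses at most one MQ per edge, and it recovers $(S,a)$ up to isomorphism.*

*Proof:* Consider each edge in turn, and delete it if the graph stays positive. Every remaining edge is used by every match in the final graph. After isolated nodes other than anchors are removed, the graph is therefore the image of a match. Suppressing its chain nodes gives $S$ and $a$. ■

**2.4 Two necessary conventions.** Before giving the algorithm, we show that neither one-to-one matching nor the absence of chain nodes can be dropped.

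Angluin and Kharitonov [6] proved that Boolean formulas are not polynomially predictable from random examples and MQ, provided that one of the following is intractable: testing quadratic residuosity, inverting RSA, or factoring Blum integers. A polynomial time exact learner with polynomial time evaluable hypotheses gives such a predictor for its class [4].

**Proposition 3** *Under the above assumption, the following classes over five letters are not polynomial time learnable from EQ and MQ with any polynomial time evaluable hypotheses.*

1. *Tree patterns with three atoms under homomorphic matching, on tree data or graph data.*
2. *Paths of two atoms joined at a chain node under into-matching, on tree data.*

*Proof:* (1) We use the device of repeating the input [20, 6]. Let $F$ be a formula on $k$ variables. By [21, 8], it has a width-5 branching program whose length $R\ge2$ is a fixed polynomial in a bound on the size of $F$. A DFA can execute one instruction on each block of $k$ bits. This gives a language $K\subseteq\{0,1\}^{kR}$ such that $z^R\in K$ if and only if $F(z)=1$. For $1\le j\le k$, let $D_j$ be the set of words in $\{0,1\}^{kR}$ whose blocks do not all agree in position $j$.

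Let $\Sigma=\{0,1,\sharp,\flat,\natural\}$. The pattern $p_F$ has one atom from the root to a node $y$, and two atoms from $y$ to leaves. Their languages are, in this order,
$$\sharp^+\cup\sharp^{k+1}K,\qquad \{\flat\}\cup\bigcup_{j=1}^k\sharp^jD_j,\qquad \Sigma^*\natural .$$
All three have DFAs of polynomial size. Encode $z$ as the path $\sharp^{k+1}z^R$ followed by two sibling edges $\flat$ and $\natural$. Then $p_F$ matches this tree if and only if $F(z)=1$.

It remains to answer $MQ(G)$ using membership queries to $F$. Let $p_0$ be $p_F$ with its first language replaced by $\sharp^+$. This pattern is known and can be evaluated in polynomial time. If it matches $G$, answer *yes*.

Otherwise, let $Y$ be the set of nodes at which the last two atoms can be matched. Call a walk from the root to $Y$ *critical* if it spells $\sharp^{k+1}w$ with $w\in\{0,1\}^{kR}$. If such a $w$ were in $D_j$, then $p_0$ would match with $y$ placed after $k+1-j$ steps. Hence every critical walk has $w=z^R$ for some $z$.

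Two critical walks that are at the same node after $2k+1$ steps have the same $z$, since they can be spliced there. So there is at most one $z$ per node of $G$, and these can be listed by graph search. Answer *yes* if and only if $F(z)=1$ for one of them. A predictor for the patterns thus gives a predictor for formulas.

(2) Delete the third atom and use the same argument. For a path pattern on a tree, the two semantics agree. ■

## 3 Learning c-Acyclic Regular Path Patterns

In this section, we give a learning algorithm with one subroutine, and we implement the subroutine for c-acyclic targets. Throughout, $S$ and $L_e$ are the shape and the languages of $p_*$.

**3.1 Outline of the algorithm.** After pruning one positive example, the learner knows $S$ and a labeling $a$ with $S[a]\in L(p_*)$. It would like to run $L^*$ on each atom. If $S$ has symmetries, however, the atoms cannot be addressed individually. The following substitute is enough.

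**Definition 2** A *separator* is a procedure that answers questions $Sep(e,w)$, for $e\in E$ and $w\in\Sigma^+$, with the following property. At every time, some permutation $\pi$ of $E$ *explains* all answers so far: the answer to $Sep(e,w)$ was *yes* if and only if $w\in L_{\pi(e)}$. The separator is *aligned* if $\pi$ can always be chosen in $Aut(S)$.

The permutation may have to change as more questions are asked. A permutation that explains the answers at one time also explains them at all earlier times.

Fig. 1 shows the algorithm. The permutation $\sigma$ says which conjecture is placed on which atom.

```
Algorithm LEARN-INTO-RPP
Given: Oracles for witnessed EQ and for MQ with target p*.
Output: A pattern equivalent to p*.

if EQ(⊥) = yes then return ⊥;
(S, a) := Prune(the counterexample); start a separator;
for each atom e do
    start a copy A_e of L*, whose membership query w is
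    answered by Sep(e, w), or by no if w is empty;
σ := the identity, first in an enumeration of the permutations of E;
loop
    run each A_e until it has a conjecture H_e;
    h := the shape S with H_σ(e) on each atom e;
    if EQ(h) = yes then return h;
    B := the words of the atoms in the counterexample, found by
         Prune if it is positive, and from the match if it is negative;
    ask Sep(e, w) for all e in E and w in B;
    if some answer Sep(e, w) disagrees with H_e
        then give w to A_e as a counterexample
        else σ := the next permutation;
```

Figure 1: A learning algorithm for RPP using EQ and MQ

**Lemma 4** *Suppose that a round receives a counterexample, that $\pi$ explains the answers at the end of this round, and that $\pi\sigma\in Aut(S)$. Then the round gives a counterexample to some copy of $L^*$.*

*Proof:* Let $g=\pi\sigma$, and suppose that no answer disagrees with a conjecture. Then for all $e\in E$ and $w\in B$,
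$$w\in H_{\sigma(e)}\iff w\in L_{g(e)}.$$

If the counterexample is positive, it contains some $S[b]$ with $b(e)\in L_e\cap B$ for all $e$. Then $b(g(e))\in H_{\sigma(e)}$, so $h$ matches it through $g$.

If it is negative, it contains some $S[b]$ with $b(e)\in H_{\sigma(e)}\cap B$ for all $e$. Then $b(e)\in L_{g(e)}$, so $p_*$ matches it through $g^{-1}$. Both cases are contradictions. ■

**3.2 The splitting algorithm.** Let $C_1,\dots,C_t$ be unknown subsets of a set $X$. For a finite $W\subseteq X$, define
$$miss(W)=\#\{j\mid C_j\cap W=\emptyset\}.$$
The function $t-miss(W)$ is a coverage function. Chakrabarty and Huang [15] reconstruct coverage functions on a finite ground set by refining a partition one element at a time. We need an online form of this idea, in which the cost of a question does not depend on the number of earlier questions.

The procedure Split in Fig. 2 stores a set $W\subseteq X$ and subsets $P_1,\dots,P_t$ of $W$, all initially empty. A *class* is a maximal set of indices with the same $P_i$. On input $x$, the procedure gives one answer for each index.

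```
Procedure Split(x)
for each distinct P among P_1, ..., P_t, in order of size, do
    n_P := miss((W \ P) ∪ {x}) − (the sum of n_Q over those
           distinct Q among P_1, ..., P_t that are proper subsets of P);
    answer no for n_P of the indices with P_i = P, and yes for the rest;
if some class received both answers then
    add x to W, and to P_i for every i that received yes;
```

Figure 2: The splitting algorithm

**Lemma 5** *Each call of Split evaluates $miss$ at most $t$ times, on sets of size at most $t$. After any sequence of calls, there is a permutation $\pi$ such that, for every past input $x$, index $i$ received yes if and only if $x\in C_{\pi(i)}$.*

*Proof:* We maintain two further invariants: $P_i=C_{\pi(i)}\cap W$, and indices in one class have received the same answer in every past call.

Consider a new input $x$. A set $C_j$ misses $(W\setminus P)\cup\{x\}$ exactly when $C_j\cap W\subseteq P$ and $x\notin C_j$. By induction on $\#P$, we obtain
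$$n_P=\#\{j\mid C_j\cap W=P,\ x\notin C_j\}.$$
Hence we can rearrange $\pi$ within each class so that it explains the new answers. By the second invariant, it still explains the old ones. The last step of the procedure restores both invariants.

The set $W$ grows only when the number of classes grows, so $\#W\le t-1$. ■

**3.3 The counting algorithm.** Call a tuple $(x_1,\dots,x_t)\in X^t$ *matchable* if its entries can be assigned bijectively to $C_1,\dots,C_t$ so that each entry belongs to its set.

**Lemma 6** *Given one matchable tuple and a set $W$ with $\#W\le t$, we can compute $miss(W)$ with at most $t^3$ tests of matchability.*

*Proof:* As long as possible, replace an entry outside $W$ by an element of $W$ so that the tuple stays matchable. Tests are made in at most $t$ rounds, with at most $t^2$ tests in each.

Fix an assignment for the final tuple. If $C_j$ misses $W$, its entry lies outside $W$. If $C_j$ meets $W$, its entry lies in $W$, since otherwise it could be replaced by an element of $C_j\cap W$. Hence $miss(W)$ is the number of entries outside $W$. ■

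**3.4 The separating algorithm.** We apply Lemmas 5 and 6 recursively, with subpatterns in place of the sets $C_j$.

**Lemma 7** *For a c-acyclic target, given $S$ and $a$ with $S[a]\in L(p_*)$, there is an aligned separator that uses at most $m^4$ MQ per question. Its initialization and each question take time polynomial in $m$, $r$, and the length of the longest word seen. All its queries have the form $S[b]$.*

*Proof:* *A tree for $Aut(S)$.* Give each end of an atom that lies at the $i$-th anchor a private node of color $i$, and remove the anchors. Since $S$ is c-acyclic, the result is a forest with directed edges. Root each component at its center. If the center is an edge, use the tail of that edge. This choice is invariant under isomorphisms.

Join the roots to a new common root. For each atom, attach a new leaf to the end of the atom that is farther from the root. Color this leaf *up* or *down* according to the direction of the atom, and identify it with the atom. We obtain a colored rooted tree $T$ with $O(m)$ nodes and leaf set $E$. Its color-preserving automorphisms induce exactly $Aut(S)$ on $E$.

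Write $T_u$ for the subtree at $u$. An *instance* of $u$ is a copy of $T_u$ with a nonempty word at each leaf. Let $C_u$ be the set of instances $x$ such that some isomorphism from $T_u$ to $x$ sends each leaf $e$ to a leaf with a word in $L_e$. Two facts follow.

(a) By Lemma 1(2), membership in $C_{root}$ is decided by one MQ of the form $S[b]$.

(b) For an internal node $v$, an instance of $v$ is in $C_v$ if and only if its child instances can be assigned bijectively to the children $v'$ of $v$ so that each lies in its $C_{v'}$. This is a separate condition for each isomorphism type of children.

*The procedure.* Each node $u$ of $T$ answers yes/no questions about instances of $u$. It stores an instance $y_u$ for which its answer was *yes*. The root answers by (a) and stores the instance given by $a$.

Let $u_1,\dots,u_t$ be all children of $u$ of one isomorphism type. They share one copy of Split, and $u_i$ returns the answer for index $i$. The values of $miss$ are computed by Lemma 6, starting from the $t$ child instances of this type in $y_u$. To test a tuple, we substitute it for these child instances in $y_u$ and ask $u$ about the result.

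The stored instances are chosen from the root downward. For $y_{u_i}$, we ask $u_i$ about the same $t$ child instances and take one that receives *yes*. Finally, $Sep(e,w)$ is the answer of the leaf $e$ for the word $w$.

*Correctness.* Fix a time. We prove the following by induction on the height of $u$.

> If $T_u\cong T_v$ and all answers of $u$ so far agree with $C_v$, then there is an isomorphism $\pi:T_u\to T_v$ such that the answers of every node $u'$ of $T_u$ agree with $C_{\pi(u')}$.

There is nothing to prove for a leaf, or if $y_u$ has not yet been chosen. Otherwise $y_u\in C_v$. Let $u_1,\dots,u_t$ and $v_1,\dots,v_t$ be the children of $u$ and $v$ of one type. By (b), the starting tuple is matchable to $C_{v_1},\dots,C_{v_t}$, and the conditions for all other types hold in $y_u$. Hence every test of a tuple has been answered correctly for these sets.

By Lemmas 5 and 6, the answers of $u_1,\dots,u_t$ agree with $C_{v_1},\dots,C_{v_t}$ in some order. Each of these sets contains an entry of the starting tuple, so the search for $y_{u_i}$ succeeds. Applying the induction hypothesis to the children proves the statement. Taking $u=v=root$ shows that the separator is aligned.

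*Cost.* A question to $u_i$ causes at most $t^4$ questions to $u$. For $t=1$, this is at most one question. The tree $T_u$ has at least $t$ times as many leaves as $T_{u_i}$, so the product of the numbers $t$ along any path of $T$ is at most $m$. A question to any node therefore causes at most $m^4$ questions to each of its $O(m)$ ancestors. Initialization asks $O(m^2)$ questions. The remaining work, including isomorphism tests for rooted trees, takes polynomial time. ■

**3.5 Analysis.**

**Theorem 8** *Over any finite alphabet, LEARN-INTO-RPP exactly learns every c-acyclic pattern of size $n$ in polynomial time, using at most $n+1$ witnessed EQ and polynomially many MQ.*

*Proof:* Use the separator of Lemma 7. It is aligned, so by Lemma 4, $\sigma$ remains the identity and every unsuccessful round gives a counterexample to some $A_e$.

Fix a time, and let $\pi$ explain the answers so far. The whole history of $A_e$ is a valid run of $L^*$ with target $L_{\pi(e)}$. The copies together have therefore received at most $n-m$ counterexamples, each of length at most $\ell$, and they have used polynomial time. With the first and the last query, there are at most $n-m+2\le n+1$ EQ. Lemmas 2 and 7 bound the remaining work. The algorithm halts only when EQ says *yes*. ■

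**Corollary 9** *Over any finite alphabet, unordered tree patterns in RPP are polynomial time learnable on tree data from ordinary EQ and MQ.*

*Proof:* Let Prune delete each edge together with the subtree below it. All queries are then trees.

The learner can compute the witnesses by the usual method for subtree isomorphism [17]. Say that an atom $e$ *fits* a data edge if some downward path starting with this edge spells a word of the language of $e$ and ends where the subpattern below $e$ matches. The subpattern at a node $x$ matches at a data node $v$ exactly when the atoms leaving $x$ fit distinct edges leaving $v$. This is a bipartite matching problem, so a match can be computed bottom-up in polynomial time. ■

## 4 Extension for Arbitrary Graph Patterns

For an arbitrary shape, $Aut(S)$ need not act like the automorphism group of a tree. We show that the languages can still be separated in polynomial time. Placing them on the atoms, however, can require exponentially many queries.

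**4.1 An upper bound.** The partition technique of [2, 7] inserts alternatives into an example and then deletes what is not needed. We use the same idea to count.

**Lemma 10** *For any target, given $S$ and $a$ with $S[a]\in L(p_*)$, there is a polynomial time separator that uses at most $m^2$ MQ per question.*

*Proof:* By Lemma 5, it suffices to compute $miss(W)=\#\{e\mid L_e\cap W=\emptyset\}$ with $m$ MQ.

For each $w\in W$, add to $S[a]$ the following new threads, all spelling $w$:

- $m$ threads from $x$ to $y$, for all junctions $x$ and $y$, possibly equal;
- $m$ threads from $x$ to private end nodes, for every junction $x$.

Now consider the $m$ original threads in turn, and delete each one if the graph stays positive. We claim that exactly $miss(W)$ of them survive.

Take a match in the final graph. By Lemma 1(1), the atoms whose languages miss $W$ use distinct original threads. Move every other atom $e$ to a new thread of its own that spells a word of $L_e\cap W$, keeping the images of the junctions fixed. There are enough new threads to do this for all such atoms at once. The result is a match that uses exactly $miss(W)$ original threads. Every match in the final graph uses every survivor, since an unused one would have been deleted. This proves the claim. ■

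**Theorem 11** *Over any finite alphabet, LEARN-INTO-RPP exactly learns every pattern of size $n$ with $m$ atoms in time $m!\cdot\mathrm{poly}(n,\ell,\#\Sigma)$, using MQ and at most $n+m!$ witnessed EQ.*

*Proof:* Use the separator of Lemma 10. Fix the end of any round, and let $\pi$ explain all answers so far. By Lemma 4, the permutation $\sigma=\pi^{-1}$ has not been abandoned in this round or any earlier one. Hence the enumeration never runs out, and $\sigma$ changes at most $m!-1$ times.

As in Theorem 8, at most $n-m$ rounds give a counterexample to a copy of $L^*$, and the copies use polynomial time in total. Each round takes polynomial time. Adding the first and the last EQ gives the bound. ■

**4.2 A lower bound.** We construct many patterns of one shape that differ only on rare graphs. The link nodes below are a modulo 3 version of the gadget of Cai, Fürer, and Immerman [11]. The adversary follows Angluin's method [4, 5].

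Let $\Sigma=\{0,1\}$, and let $N\ge3$ be odd. Indices $i$ are taken modulo $N$. Consider the $2N$ linear forms
$$u_i(s)=s_i,\qquad d_i(s)=s_i-s_{i+1}\qquad(s\in\mathbb Z_3^N).$$
A four-element set has three partitions into two pairs. Number them by $\mathbb Z_3$, and let $\nu(P)$ be the number of the partition that contains the pair $P$.

The shape $S_N$ has one anchor and the following nodes and atoms.

- For each form $f$, there are three *value nodes* $(f,j)$, $j\in\mathbb Z_3$, with atoms from $(f,j)$ to $(f,j+1)$.
- For each $i$, there are nine *link nodes* $(i,j,j')$, $j,j'\in\mathbb Z_3$. Each has atoms to $(u_i,j)$, $(u_{i+1},j')$, and $(d_i,j-j')$.
- For each form $f$, there are four *points*, and a *pair node* for each pair $P$ of them. The pair node has atoms to both points of $P$ and to $(f,\nu(P))$.
- There is an atom from the anchor to every other node.

This shape has $O(N)$ atoms and no leaves or chain nodes. Without the anchor, it is a ring of blocks of constant size, so its treewidth is bounded.

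The atoms from the anchor to the points are *bit atoms*. Every other atom has a *fixed word*, defined as follows. The value nodes of one form, the pair nodes of one form, and the link nodes of one index each make a group. Give the $5N$ groups distinct binary names of a common length $O(\log N)$, at least 3. An atom from the anchor into a group has the name of that group. All remaining atoms have the word $00$.

A labeling $a$ is *admissible* if it assigns the fixed words, gives each bit atom one letter, and uses both letters among the four bit atoms of every form. We then call $S_N[a]$ admissible too. All admissible graphs have the same number $\lambda=O(N\log N)$ of edges. Let $M$ be the set of data graphs that contain a copy of an admissible graph.

A *test pattern* has shape $S_N$, and an atom with a fixed word has that word as its whole language. For each form $f$, two distinct points $\alpha_f,\beta_f$ are chosen. Their bit atoms have the languages $\{1\}$ and $\{0\}$, respectively, and the other two have $\{0,1\}$. Put $\kappa_f=\nu(\{\alpha_f,\beta_f\})$. Every test pattern $p$ has $L(p)\subseteq M$.

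Let $\mathcal T_N$ contain one test pattern for each vector $\kappa$ with $\kappa_{u_i}=0$ for all $i$. Thus $\#\mathcal T_N=3^N$.

**Lemma 12** *Every test pattern rejects some admissible graph. Every admissible graph is rejected by at most one member of $\mathcal T_N$.*

*Proof:* An automorphism of $S_N$ that preserves the fixed words maps each group to itself. It therefore also maps the points of each form among themselves. It shifts the value nodes of each form cyclically. The link nodes force these shifts to be $f(s)$ for one vector $s\in\mathbb Z_3^N$. The points of $f$ are permuted so that $\nu$ increases by $f(s)$. Conversely, any $s$ and any such permutations of the points define an automorphism that preserves the fixed words.

The even permutations of four points shift $\nu$ cyclically, and they act transitively on ordered pairs of distinct points. So, for a given $s$, the pair $(\alpha_f,\beta_f)$ can be sent to $(\alpha,\beta)$ exactly when $\nu(\{\alpha,\beta\})=\kappa_f+f(s)$.

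Let $a$ be admissible, and let $Y_f$ be the set of points of $f$ whose bit is 1. Consider the values $\nu(\{\alpha,\beta\})$ with $\alpha\in Y_f$ and $\beta\notin Y_f$. If $\#Y_f$ is 1 or 3, all values occur. If $\#Y_f=2$, all values but $\nu(Y_f)$ occur. By Lemma 1(2), the test pattern matches $S_N[a]$ if and only if some $s$ satisfies
$$f(s)\ne\gamma_f\quad\text{for all $f$ with }\#Y_f=2,\qquad\text{where }\gamma_f=\nu(Y_f)-\kappa_f. \tag{1}$$

Suppose first that all $2N$ constraints are present. Put $x_i=s_i-\gamma_{u_i}$ and $\delta_i=\gamma_{d_i}-\gamma_{u_i}+\gamma_{u_{i+1}}$. Then (1) becomes
$$x_i\in\{1,2\},\qquad x_i-x_{i+1}\ne\delta_i .$$
If all $\delta_i$ are 0, a solution would be a 2-coloring of an odd cycle, so there is none. If some $\delta_i\ne0$, that constraint forbids only one pair in $\{1,2\}^2$. Choose $x_{i+1}$ so that it holds for both values of $x_i$. Then choose $x_{i+2},x_{i+3},\dots,x_i$ in turn. At each step at most one of the two values is forbidden, so there is a solution.

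If some constraints are absent, we can add them with constants that make some $\delta_i$ nonzero. Hence (1) is unsolvable exactly when all constraints are present and all $\delta_i$ are 0.

Taking $Y_f=\{\alpha_f,\beta_f\}$ makes all $\gamma_f$ zero, which proves the first claim. For a fixed $a$ and a member of $\mathcal T_N$, the equations $\delta_i=0$ determine every $\kappa_{d_i}$. This proves the second claim. ■

**Lemma 13** *For every pattern $h$, either $h$ rejects an admissible graph, or $L(h)\setminus M$ contains a graph with at most $\lambda$ edges.*

*Proof:* Suppose that neither holds, and let $S'$ be the shape of $h$. A *choice* is a labeling $b$ that takes one word from each language of $h$, so that $S'[b]\in L(h)$. If a choice has total length at most $\lambda$, then $S'[b]\in M$. In that case the length is exactly $\lambda$, and $S'[b]$ is isomorphic to an admissible graph. Every match of $h$ in an admissible graph gives such a choice. Thus $\lambda$ is the minimum total length of a choice.

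Let $h'$ be $h$ with each language restricted to its shortest words. Then $h'$ still matches all admissible graphs, and every choice for $h'$ gives an admissible graph up to isomorphism. Fix one choice. Neither shape has chain nodes, so we can identify $S'$ with $S_N$ in such a way that this choice is an admissible labeling.

All admissible graphs have the same multiset of thread words of length at least 2. Changing one fixed word would change this multiset. Hence in $h'$ every atom with a fixed word has a singleton language, and every bit atom has a subset of $\{0,1\}$.

An isomorphism that preserves the fixed words preserves the set of points of each form. So every choice for $h'$ is itself an admissible labeling. Among the four bit atoms of each form, one must then have the language $\{1\}$ and another $\{0\}$, since otherwise all four could take the same letter. It follows that $L(h')\subseteq L(p)$ for a test pattern $p$. By Lemma 12, $h'$ rejects an admissible graph, a contradiction. ■

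**Theorem 14** *Let $N\ge3$ be odd. Every deterministic algorithm that learns $\mathcal T_N$ from MQ and witnessed EQ, with arbitrary patterns as hypotheses, makes at least $3^N-1$ queries in the worst case. The targets have $O(N)$ atoms, bounded treewidth, and size $O(N\log N)$. The counterexamples have size $O(N\log N)$.*

*Proof:* The adversary keeps a set of candidate targets, initially $\mathcal T_N$. They are pairwise inequivalent by Lemma 12.

To $MQ(G)$, it answers *no* if $G\notin M$. Otherwise it answers *yes*, picks an admissible subgraph of $G$, and discards the candidate that rejects this subgraph, if there is one.

To $EQ(h)$, it answers by Lemma 13. If $h$ rejects an admissible graph, it returns this graph as a positive counterexample and again discards at most one candidate. Otherwise it takes a graph of $L(h)\setminus M$ with at most $\lambda$ edges, removes its isolated nodes other than the anchor, and returns it with a match of $h$. This graph is negative for every candidate.

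Each query removes at most one candidate, and the algorithm cannot halt while two remain. ■

## 5 Conclusion

We have shown that the gaps of tree patterns can be replaced by arbitrary DFAs, one for each unbranched path, while keeping polynomial time learnability. Neither an order on the children nor an infinite alphabet is needed. With witnessed equivalence queries, the result extends to c-acyclic graph patterns, and to all patterns at the cost of a factor $m!$. Proposition 3 shows that the one-to-one semantics is essential, under cryptographic assumptions. Theorem 14 shows that an exponential factor cannot be avoided by deterministic learners whose hypotheses are patterns.

Our patterns express joins by shared nodes. They do not include the repeated tree variables of [7], which test subtrees for equality. It remains open to close the gap between $2^{\Omega(m)}$ and $m!$. It is also open whether subset queries, or unions of patterns as hypotheses, make all of RPP polynomial time learnable.
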